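# The Conservatism of Filter Bounds for Cyber-Physical Systems under Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a filter can certify the damage of stealthy attacks on an invulnerable linear Cyber-Physical System (CPS). The damage is the peak Euclidean bias of the estimation error when the residue bias stays in the unit ball. Any linear time-invariant filter that reconstructs the former from the latter bounds the damage by the sum of the spectral norms of its impulse response. Sui, Mo, Marelli, Sun and Fu obtained such a bound from the Moore–Penrose pseudoinverse. For systems of order $n$, we prove that their bound loses a factor of at most $2\sqrt2\,n$, and that the loss can approach $2n-1$. We then construct a system with two sensors and one attacked actuator on which every filter bound, of any order and causal or not, loses $\Omega(n^{3/4})$. Conversely, with $m$ sensors, some filter always loses at most $\sqrt m\,n^{3/4}$ times a polylogarithmic factor. Hence, for each fixed $m\ge2$, the best exponent for filter bounds is exactly $3/4$.

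## I. Introduction

Power grids, process plants and other CPSs are commonly monitored through the residue of a state estimator. An attacker who keeps the change in this residue small is hard to detect. The designer therefore needs to know whether such an attacker can destabilize the system and, if not, how much damage remains possible.

Several methods estimate this damage. Ellipsoidal approximations of the reachable set were developed in [2], [3], and linear programs for finite attack windows in [4]. The work of [5] treated signals of finite energy. In [6], peak-to-peak norms were applied to the case where all sensors are attacked.

The closest work is [1], which characterized the vulnerable systems and gave a universal bound for the others. That bound is the $\ell_1$ norm of a filter, built from a pseudoinverse, which maps the residue bias to the error bias. It was observed to be tight on a double integrator, but its accuracy was not analyzed. When sensors outnumber attack channels, infinitely many other filters could replace the pseudoinverse, so one may hope to improve it substantially.

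Conservatism has been quantified for related problems. Boyd and Doyle [7] proved the sharp factor $2n+1$ between the peak and RMS gains of a scalar system. Li and Zhou [8] found a sharp linear loss for quadratic Lyapunov bounds on transient peaks. Semidefinite relaxations lose a factor logarithmic in the number of constraints [9], [10], but stealthiness imposes infinitely many. For a single real coordinate, linear recovery is classically optimal [11]. To our knowledge, the loss of filter bounds for the full error vector has not been determined.

In this paper, we make three contributions.

1. The worst-case loss of the bound in [1] lies between $2n-1$ and $2\sqrt2\,n$.
2. No choice of filter reduces the worst-case loss below order $n^{3/4}$, even with two sensors.
3. For a fixed number of sensors, $n^{3/4}$ is attainable up to logarithms, with no assumption on stability margins.

The first result adapts the parity splitting and the all-pass example of [7]. The third uses a modal expansion in the spirit of [12], a hierarchy resembling the fast multipole method [13], and Bernstein's argument for absolutely convergent Fourier series [14].

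Section II states the problem. Sections III, IV and V prove the three results, and Section VI concludes. The technical lemmas are proved in the Appendices.

## II. Problem Formulation

### A. System and Attack Model

As in [1], the attacked plant is
$$x_{t+1}=Ax_t+Bu_t+B^au^a_t+w_t,\qquad y_t=Cx_t+\Gamma^ay^a_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The pair $(A,C)$ is observable, $(A,B)$ is controllable, and $B^a,\Gamma^a$ have full column rank. One of the two attack types may be absent. The plant is stabilized through a Luenberger estimator with gain $K$, where $\bar A=(I-KC)A$ is stable.

Let $\Delta e_t$ and $\Delta z_t$ be the changes that the attack causes in the estimation error and the residue. Put $\zeta_t=(u^a_t,y^a_{t+1})$ and $\eta_t=\Delta z_{t+1}$. The noises cancel in these differences [1], so that
$$\Delta e_{t+1}=\bar A\Delta e_t+\bar B\zeta_t,\qquad \eta_t=CA\Delta e_t+\bar D\zeta_t,\tag{1}$$
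where $\bar B=[(I-KC)B^a,\ -K\Gamma^a]$ and $\bar D=[CB^a,\ \Gamma^a]$. The transfer functions from $\zeta$ to $\Delta e$ and to $\eta$ are
$$T(z)=(zI-\bar A)^{-1}\bar B,\qquad S(z)=CA\,T(z)+\bar D.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\eta\|_\infty=\sup_t\|\eta_t\|$.

**Definition 1.** The *damage* $\gamma$ is the supremum of $\|\Delta e_t\|$ over all $t$ and all real attacks that start from rest and satisfy $\|\eta\|_\infty\le1$. The system is *invulnerable* if $\gamma<\infty$.

By [1, Theorem 3], this agrees with the notion of invulnerability used there. We assume $0<\gamma<\infty$ throughout.

### B. Filter Bounds

A *filter* is a function $F(z)=\sum_{s\in\mathbb Z}F_sz^{-s}$ on the circle $z=e^{\mathrm j\theta}$ with $\|F\|_1:=\sum_s\|F_s\|<\infty$. It acts by $(F\eta)_t=\sum_sF_s\eta_{t-s}$. Let
$$R=TS^\dagger,\qquad \Pi=SS^\dagger,$$
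where $S^\dagger$ is the pointwise Moore–Penrose pseudoinverse.

**Definition 2.** The *pseudoinverse bound* of [1] and the *best filter bound* are
$$\beta=\|R\|_1,\qquad \beta^*=\inf\{\|F\|_1:\ F\text{ has real coefficients and }FS=T\}.$$

**Lemma 1.** The matrix $S$ has full column rank on the unit circle, so $R$ and $\Pi$ are rational filters. Every bounded real sequence with $\Pi\eta=\eta$ satisfies $\|(R\eta)_0\|\le\gamma\|\eta\|_\infty$. For complex sequences, the same holds with $\sqrt2\gamma$. Moreover,
$$\gamma\le\beta^*\le\beta,\qquad \sup_{|z|=1}\|R(z)\|\le\min\{\beta^*,\sqrt2\gamma\}.$$

*Proof:* See Appendix A. ∎

**Remark 1.** If $S$ is square, then $\Pi=I$, so $\sum_s\|R_s^\top c\|\le\gamma$ for every real unit vector $c$. The standard averaging over $c$ gives $\beta^*=\beta\le\sqrt{\pi n/2}\,\gamma$. Losses beyond order $\sqrt n$ therefore require more sensors than attack channels.

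## III. The Conservatism of the Pseudoinverse Bound

We first factor the impulse response of $R$.

**Lemma 2.** There are at most $n$ orthonormal real sequences $\eta^i\in\ell_2(\mathbb Z)$ such that, with $x^i=R\eta^i$,
$$R_{t-s}=\sum_i x^i_t(\eta^i_s)^\top\qquad\text{if } s<0\le t\ \text{ or }\ t\le0\le s.\tag{2}$$

*Proof:* The filter $\Pi$ is the orthogonal projection onto $\mathcal H=S\ell_2$. An element $\eta=S\zeta$ has state $x=T\zeta=R\eta$.

Splitting $\zeta$ at time $0$ writes $\{\eta\in\mathcal H:x_0=0\}$ as an orthogonal sum $\mathcal H_-\oplus\mathcal H_+$. In $\mathcal H_-$, both $\eta_t$ and $x_t$ vanish for $t\ge0$. In $\mathcal H_+$, we have $\eta_t=0$ for $t<0$ and $x_t=0$ for $t\le0$. Let $\{\eta^i\}$ be an orthonormal basis of the orthogonal complement in $\mathcal H$, which has dimension at most $n$.

An impulse with value $c$ at time $s<0$ is orthogonal to $\mathcal H_+$. Its projection is therefore $\sum_i\eta^i(\eta^i_s)^\top c$ plus an element of $\mathcal H_-$. Applying $R=R\Pi$ and evaluating at $t\ge0$ gives (2). The other case is symmetric. ∎

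**Theorem 1.** Every invulnerable system of order $n$ satisfies
$$\beta\le2n\min\{\beta^*,\sqrt2\gamma\}.$$
For every $n\ge2$ and $\varepsilon\in(0,1)$, there is an invulnerable system of order $n$, with two sensors and one attacked actuator, such that $\beta\ge(2n-1-\varepsilon)\beta^*\ge(2n-1-\varepsilon)\gamma$.

*Proof:* **Upper bound:** Use (2) with $s=-t$ and $s=-t-1$, for $t\in\mathbb Z$. Every lag occurs exactly once, so
$$\beta\le\sum_i\sum_t\|x_t^i\|\big(\|\eta^i_{-t}\|+\|\eta^i_{-t-1}\|\big)\le2\sum_i\|x^i\|_{\ell_2}\le2n\sup_{|z|=1}\|R(z)\|.$$
Lemma 1 completes the estimate.

**Lower bound:** Consider the all-pass factor
$$\frac{1-az}{z-a}=-a+h_a,\qquad h_a=\frac{1-a^2}{z-a}.$$
As $a\uparrow1$, we have $\|h_a\|_1\to2$ and $\|(z-1)h_a\|_1\to0$, and each coefficient of $h_a$ tends to zero. For a fixed scalar filter with $f(1)=1$, it follows that $\|fh_a-h_a\|_1\to0$, and hence $\|f(-a+h_a)\|_1\to\|f\|_1+2$. By induction, there is a product $\Theta$ of $n-1$ such factors with $\|\Theta\|_1>2n-1-\varepsilon/2$.

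Let $(A,B^a,C)$ be a minimal realization of $z^{-1}(1,\Theta)^\top$. It is stable and has order $n$. Take $B=I$ and $K=0$. Then $S=zCT=(1,\Theta)^\top$. The first entry of $\eta$ is $\zeta$, so the system is invulnerable. Also,
$$\Pi=\frac12\begin{bmatrix}1&\bar\Theta\\ \Theta&1\end{bmatrix},\qquad \|\Pi\|_1=\frac{1+|\Theta_0|}2+\sum_{s\ge1}|\Theta_s|\ge\|\Theta\|_1 .$$

For $\delta>0$, factor $\begin{bmatrix}C\\ \delta I\end{bmatrix}=VW$ with $V^\top V=I$ and $W$ invertible, and use $Wx$ as the state. The new pseudoinverse filter is $WR$, and
$$VWR=\begin{bmatrix}z^{-1}\Pi\\ \delta R\end{bmatrix},\qquad V^\top\begin{bmatrix}z^{-1}I\\ \delta R\end{bmatrix}S=WT.$$
Thus the new system has $\beta\ge\|\Theta\|_1$ and $\beta^*\le1+\delta\|R\|_1$. Taking $\delta$ small proves the claim. ∎

## IV. A Lower Bound for All Filters

In the preceding example, a better filter removes almost all the loss. We now give a system in which every filter loses a large factor.

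Let $n=2k+1$. Choose $\theta_1,\dots,\theta_k\in(0,\pi)$ so that $\theta_1,\dots,\theta_k,2\pi$ are rationally independent. The state consists of $\xi^0\in\mathbb R$ and $\xi^1,\dots,\xi^k\in\mathbb C\cong\mathbb R^2$. With $B=I$, $K=0$ and a small $\epsilon>0$, define (1) by
$$\begin{aligned}
\xi^0_{t+1}&=\zeta_t,\\
\xi^i_{t+1}&=(1-\epsilon^i)e^{\mathrm j\theta_i}\xi^i_t+\epsilon^i\zeta_t,\qquad 1\le i\le k,\\
\Delta z_t&=\Big(\xi^0_t,\ k^{-1/2}\textstyle\sum_{i=1}^k\operatorname{Re}\xi^i_t\Big).
\end{aligned}\tag{3}$$
The eigenvalues are distinct and stable, and each mode is seen by a sensor. Hence the system is observable.

The oscillators repeatedly come into phase, which lets the second sensor limit the sum of their amplitudes.

**Lemma 3.** For small $\epsilon$, the system (3) has $\gamma\le2k^{1/4}$.

*Proof:* By Kronecker's theorem, the points $(s\theta_1,\dots,s\theta_k)$, $s\ge0$, are dense in the torus. By compactness, there is an integer $\tau$, independent of $\epsilon$, with the following property. For every $\xi\in\mathbb C^k$, some $0\le s\le\tau$ satisfies $\operatorname{Re}(e^{\mathrm js\theta_i}\xi^i)\ge|\xi^i|/2$ for all $i$.

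Suppose that $\|\eta\|_\infty\le1$. The first sensor gives $|\zeta_t|\le1$, so $|\xi^i_t|\le1$. Consequently, $|\xi^i_{t+s}-e^{\mathrm js\theta_i}\xi^i_t|\le2\tau\epsilon$ for $i\ge1$ and $0\le s\le\tau$. If $4k\tau\epsilon\le1$, the second sensor at the aligned time gives
$$\tfrac12\sum_{i\ge1}|\xi^i_t|\le\sqrt k+\tfrac12 .$$
Therefore $\|\Delta e_t\|^2\le1+\sum_{i\ge1}|\xi^i_t|\le2\sqrt k+2\le4\sqrt k$. ∎

**Theorem 2.** For every $n\ge3$, there is an invulnerable system of order $n$, with two sensors and one attacked actuator, such that
$$\beta^*\ge\tfrac19\lfloor(n-1)/2\rfloor^{3/4}\,\gamma .$$

*Proof:* Consider (3), fix $k$ and let $\epsilon\to0$. Define $k$ attacks with disjoint supports by
$$\zeta^i_t=\cos(\theta_i(t+1))\quad\text{for }\epsilon^{1/2-i}\le-t<\epsilon^{-1/2-i},$$
and $\zeta^i_t=0$ otherwise. Under $\zeta^i$, summing over its support gives
$$\xi^i_0=\tfrac12\sum_t\epsilon^i(1-\epsilon^i)^{-1-t}\big(1+e^{-2\mathrm j\theta_i(t+1)}\big)=\tfrac12+o(1).$$
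For $l\notin\{0,i\}$, the state $\xi^l_t$ is $\epsilon^l$ times a combination of two geometric sums. Their ratios $(1-\epsilon^l)e^{\mathrm j(\theta_l\pm\theta_i)}$ stay away from $1$, so $\sup_t|\xi^l_t|=o(1)$.

Let $Y_t$ be the $2\times k$ matrix whose $i$th column is $\eta_t$ under $\zeta^i$. Its first row has at most one nonzero entry, and so has norm at most $1$. The entries of its second row have magnitude at most $k^{-1/2}(1+o(1))$. That row thus has norm at most $1+o(1)$, uniformly in $t$.

Let $E$ be the $k\times n$ matrix that extracts $(\operatorname{Re}\xi^i)_{i=1}^k$. If $FS=T$, then $F$ reconstructs the state under each of the $k$ attacks. Writing $Y_{-s}$ as a sum of two rank-one matrices, one for each row, we obtain
$$\frac k2+o(1)=\sum_s\operatorname{tr}(EF_sY_{-s})\le(2+o(1))\|F\|_1 .$$
The error terms do not depend on $F$. By Lemma 3, $\beta^*/\gamma\ge k^{3/4}/8-o(1)$, which proves the claim for odd $n$.

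For even $n$, add a decoupled state with eigenvalue $1/2$ that is read by the second sensor and is not attacked. ∎

**Remark 2.** The same example limits the S-procedure. With independent random signs, the attack $\sum_i\pm\zeta^i$ has $\mathbb E\|\eta_t\|^2\le2+o(1)$ and $\|\Delta e_0\|^2\ge k/4-o(1)$. Any valid inequality $\|\Delta e_0\|^2\le\sum_t\tau_t\|\eta_t\|^2$ with $\tau_t\ge0$ thus has $\sum_t\tau_t\ge k/8-o(1)$. The resulting bound on $\gamma$ loses $\Omega(n^{1/4})$.

## V. A Matching Upper Bound for a Fixed Number of Sensors

By duality, a large $\beta^*$ is always witnessed by a matrix sequence like $Y$ above. We shall cut this witness into frequency blocks and combine a sparse random selection of them into one stealthy attack.

By Theorem 1, we may assume that $n$ is large and $m\le n$. Divide $T$ by $\sqrt2\gamma$. Lemma 1 and $R=R\Pi$ then give
$$\sup_{|z|=1}\|R(z)\|\le1,\qquad \|(Ru)_0\|\le\|\Pi u\|_\infty\quad\text{for all bounded complex }u.\tag{4}$$
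A bounded complex sequence with $\Pi\eta=\eta$ is called a *residue*.

Let $H=n^\alpha$, where $\alpha$ is a large absolute constant. We use three conventions.

- "poly" denotes a bound $n^{O(1)}$ whose exponent does not depend on $\alpha$.
- A quantity is *negligible* if it is at most $\mathrm{poly}\cdot H^{-c}$ for an absolute $c>0$. We fix $\alpha$ so that all negligible quantities below are at most $1$.
- $a\lesssim b$ means $a\le(\log n)^{O(1)}b$.

The first lemma reduces $R$ and $\Pi$ to the first-order filters
$$g_\lambda(z)=\frac{1-|\lambda|}{z-\lambda},\qquad |\lambda|<1,\qquad\|g_\lambda\|_1=1.$$

**Lemma 4.** There are $N=O(n\log n)$ *centers* $c_1=0,c_2,\dots,c_N$ in the open unit disc with the following properties. Put $d_i=1-|c_i|$, $D_i=\{\lambda:|\lambda-c_i|<d_i/2\}$ and $\Omega=\bigcup_iD_i$, and let $G\in\{R,\Pi\}$. If $|\lambda|\le1$ and $\lambda\notin\Omega$, then $\|G(\lambda)\|\le2$ and $\|G(1/\bar\lambda)\|\le2$. On the unit circle,
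$$G=G_0+\int g_\lambda\,d\nu_+(\lambda)+\int\bar g_\lambda\,d\nu_-(\lambda),\tag{5}$$
where $\nu_\pm$ are matrix measures on $\partial\Omega$ of total variation $O(N)$.

*Proof:* See Appendix C. ∎

**Definition 3.** A *scale* is a number $r=2\pi2^{-l}$ with integer $l\ge2$. For a grid point $p\in r\mathbb Z$ modulo $2\pi$, let $\phi_{r,p}(\theta)=(1-|\theta-p|/r)_+$. The point $p$ is *live at scale $r$* if $|e^{\mathrm jp}-c_i|\le20r$ for some $i$. We put $U_r=\sum_{p\text{ live}}\phi_{r,p}$.

Each scale has $O(N)$ live points, and $U_{\pi/2}=1$. The next lemma replaces the infinitely many stealthiness constraints by polynomially many tests.

**Lemma 5.** There are a negligible $\varepsilon$ and a set $\mathcal T$ of at most $\mathrm{poly}\cdot H^2$ pairs $(r,t)$, each with $|t|\le H/r$, such that every residue satisfies
$$\|(R\eta)_0\|\le\max_{(r,t)\in\mathcal T}\ \sum_{p\text{ live}}\|(\phi_{r,p}\eta)_t\|+\varepsilon\|\eta\|_\infty .\tag{6}$$

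*Proof:* See Appendix D. ∎

Next, we organize the frequencies in a tree.

**Lemma 6.** There is a finite rooted tree, whose nodes $v$ carry functions $\varphi_v$ on the circle and scales $r_v$, such that:

1. The root is the constant $1$ and has scale $\pi/2$. Each internal node is the sum of its one or two children, and scales do not increase downwards. At any frequency, only $O(1)$ leaves are nonzero.
2. Each $\varphi_v$ takes values in $[0,1]$, has $O(1)$ linear pieces, is $1/r_v$-Lipschitz, and is supported on an arc of length $O(Nr_v)$. It equals $0$ or $1$ outside at most two *ramps*. These are arcs of length $2r_v$ at distance at least $19r_v$ from all centers.
3. Some leaves, $\lesssim n$ in number, are called *active*. If $p$ is live at scale $r$, the entire support of some active leaf lies within $O(r)$ of $p$.
4. On the support of each leaf, $R$ is within $O(1/H)$ of a polynomial in $z$ of degree $O(\log H)$. The total variation of $R$ over the union of the supports of the inactive leaves is negligible.

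*Proof:* See Appendix E. ∎

A *block* $b$ is a connected set of nodes. Its boundary $\partial b$ consists of its top node $v$ and all nodes $u\notin b$ whose parent lies in $b$. The leaves of the tree that lie in $b$ sum to
$$P_b=\varphi_v-\sum_{u\in\partial b\setminus\{v\}}\varphi_u .\tag{7}$$
The *weight* of $b$ is its number of active leaves.

Starting with the whole tree, split every block of weight $w\ge2$ as follows. Descend from its top through the heavier child until at most $2w/3$ of its active leaves lie below, and cut the last edge. Both parts have weight between $w/3$ and $2w/3$.

The splitting ends with blocks of weight one after $O(\log n)$ generations. Each split adds at most one boundary node to each part, so $|\partial b|=O(\log n)$.

For $w$ a power of two, a *class of weight $w$* consists of the blocks of one generation whose weights lie in $[w,2w)$. There are $O(\log^2n)$ classes. Each consists of $M\lesssim n/w$ disjoint blocks.

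**Lemma 7.** Let $Y$ be a sequence of $m\times n$ matrices whose columns are residues, with $\|Y_t\|_F\le1$ for all $t$. Let $Q_b$ be the orthogonal projection of $\mathbb C^n$ onto $\bigcap_{v\in\partial b}\ker(\varphi_vY)_0$, and put
$$Y_b=(P_bY)Q_b,\qquad X_b=(RY_b)_0 .$$

1. For every class $\mathcal C$ of weight $w$ and every $(r,t)\in\mathcal T$, the numbers $\ell_b=\sum_{p\text{ live}}\|(\phi_{r,p}Y_b)_t\|_F$ satisfy $\sum_{b\in\mathcal C}\ell_b^2\lesssim w$.
2. If $b$ has weight one, then $X_b$ is within a negligible distance of a matrix of rank $\lesssim m$.

*Proof:* See Appendix F. ∎

These lemmas yield the upper bound.

**Theorem 3.** There is an absolute constant $c$ such that every invulnerable system of order $n\ge2$ with $m$ sensors satisfies
$$\beta^*\le c\,\sqrt m\;n^{3/4}(\log 2n)^c\,\gamma .$$

*Proof:* We keep the normalization (4).

**Step 1: Duality.** For any filter $V$, taking real parts of the coefficients of $R+V(I-\Pi)$ gives a filter $F$ with $FS=T$. Hence $\beta^*$ is at most the distance from $R$ to the subspace $\{V(I-\Pi)\}$ in the norm $\sum_s\|F_s\|_F$. By the Hahn–Banach theorem, there is a sequence $Y$ with $\|Y_t\|_F\le1$, $(I-\Pi)Y=0$ and
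$$\beta^*\le|\operatorname{tr}(RY)_0|.$$
We apply Lemma 7 to this $Y$.

**Step 2: A sparse random attack.** Fix a class $\mathcal C$ of weight $w$ with $M\ge1$ blocks. Let $\sigma_b\in\{0,1\}$ have mean $M^{-1/2}$, and let $s_b$ be uniform on $\{\pm1\}^n$, all independent. Then
$$\eta=\sum_{b\in\mathcal C}\sigma_bY_bs_b$$
is a residue. The estimate (12) of Appendix B gives $\|\varphi_v\|_1=O(N)$, so $\|\eta\|_\infty\le\mathrm{poly}$. By independence,
$$\mathbb E\|(R\eta)_0\|^2=M^{-1/2}\sum_{b\in\mathcal C}\|X_b\|_F^2 .$$

Put $q=2+\log|\mathcal T|=O(\log n)$. We use two standard moment bounds.

- The Khintchine–Kahane inequality [15] gives $(\mathbb E\|Zs_b\|^q)^{1/q}=O(\sqrt q)\|Z\|_F$ for any fixed matrix $Z$.
- A sum $\Sigma$ of independent variables in $[0,a]$ satisfies $\mathbb Ee^{\Sigma/a}\le e^{2\mathbb E\Sigma/a}$, and hence $\|\Sigma\|_{L_q}=O(\mathbb E\Sigma+qa)$.

Fix $(r,t)\in\mathcal T$. Conditioning first on the $\sigma_b$, and then using Lemma 7(1), we get
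$$\Big\|\sum_{p\text{ live}}\|(\phi_{r,p}\eta)_t\|\Big\|_{L_q}\lesssim\Big\|\sum_b\sigma_b\ell_b\Big\|_{L_q}\lesssim M^{-1/2}\sum_b\ell_b+\max_b\ell_b\lesssim\sqrt w .$$
Taking the maximum over $\mathcal T$ costs a factor $|\mathcal T|^{1/q}\le e$. Thus (6) gives $\mathbb E\|(R\eta)_0\|^2\lesssim w$, that is,
$$\sum_{b\in\mathcal C}\|X_b\|_F^2\lesssim w\sqrt M\lesssim\sqrt{nw}.\tag{8}$$

**Step 3: Telescoping.** For a block of weight one, put $\Psi_b=X_b$. For a block split into $b'$ and $b''$, put
$$\Psi_b=X_b-X_{b'}-X_{b''}=(RP_{b'}Y)_0(Q_b-Q_{b'})+(RP_{b''}Y)_0(Q_b-Q_{b''}).$$
Each $I-Q_b$ has rank at most $m|\partial b|$. Together with Lemma 7(2), this shows that every $\Psi_b$ has rank $\lesssim m$ up to a negligible error. Hence $|\operatorname{tr}\Psi_b|\lesssim\sqrt m\|\Psi_b\|_F$ up to a negligible error.

The parts of the blocks in a class of weight $w$ lie in at most three classes, each of weight at most $w$. By (8) and the Cauchy–Schwarz inequality,
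$$\sum_{b\in\mathcal C}|\operatorname{tr}\Psi_b|\lesssim\sqrt{mM}\,(nw)^{1/4}\lesssim\sqrt m\;n^{3/4}w^{-1/4}.$$

Finally, $\sum_b\Psi_b=(RY)_0Q$, where $Q$ is the projection associated with the whole tree. The matrix $I-Q$ has rank at most $m$, and $\|(RY)_0\|\le1$ by (4). Summing over the classes gives
$$\beta^*\le m+\sum_b|\operatorname{tr}\Psi_b|\lesssim\sqrt m\;n^{3/4}.$$
Undoing the normalization proves the theorem. ∎

**Corollary 1.** Fix $m\ge2$. Over invulnerable systems of order $n$ with $m$ sensors,
$$\sup\frac\beta\gamma=\Theta(n),\qquad \sup\frac{\beta^*}\gamma=n^{3/4+o(1)}.$$

*Proof:* Combine Theorems 1–3, adding zero rows to $C$ in the examples. ∎

## VI. Conclusion

For any fixed number $m\ge2$ of sensors, optimizing the filter lowers the worst-case exponent of the bound in [1] from $1$ to $3/4$, and no further. The examples use widely separated time constants, so they do not describe typical plants. Theorem 3 proves that a good filter exists, but does not bound its order or the cost of computing it. When $m$ is unrestricted, our results place the exponent between $3/4$ and $1$, and its value remains open.

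## Appendix A: Proof of Lemma 1

Let $\chi$ be a bounded $\varrho$-Lipschitz scalar sequence, and let a dot denote pointwise multiplication in time. The convolution formula gives
$$\|F(\chi\cdot u)-\chi\cdot Fu\|_\infty\le\varrho\sum_s|s|\,\|F_s\|\,\|u\|_\infty .\tag{9}$$

Multiply a bounded real two-sided input $\zeta$ by $\chi_t=\min\{1,(1+t/\tau)_+\}$. The result is an attack that starts from rest. Letting $\tau\to\infty$ and using (9) yields $\|(T\zeta)_0\|\le\gamma\|S\zeta\|_\infty$. Separating real and imaginary parts gives the constant $\sqrt2\gamma$ for complex inputs. In particular, exponential inputs give
$$\|T(z)\mu\|\le\sqrt2\gamma\|S(z)\mu\|\qquad(|z|=1).$$

If $S(z)\mu=0$, then $T(z)\mu=0$, so $\bar B\mu=0$ and $\bar D\mu=0$. Since $\bar B+K\bar D=[B^a,\ 0]$, the rank assumptions force $\mu=0$. Hence $S^\dagger=(S^*S)^{-1}S^*$ is rational with no pole on the circle. Taking $\zeta=S^\dagger\eta$ proves the estimates involving $\gamma$.

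If $FS=T$, then $R=F\Pi$, so $\|R(z)\|\le\|F\|_1$. Under a stealthy attack, $\Delta e$ and $\eta$ are bounded. Then $\zeta$ is bounded by (1), because $\ker\bar B\cap\ker\bar D=\{0\}$. Thus $\Delta e=F\eta$, and $\gamma\le\beta^*$. Finally, $RS=T$ gives $\beta^*\le\beta$. ∎

## Appendix B: Fourier Estimates

Let $f$ be a Lipschitz function on the circle. Matrix values are measured here in the Frobenius norm. For a scale $h$, put
$$\omega_h(f)=h^{-1/2}\|f(\cdot+h)-f\|_{L_2}.$$
Apply the Cauchy–Schwarz inequality and Parseval's identity to each set of indices $\pi/2\le|s|h<\pi$. This gives Bernstein's estimate
$$\sum_s\|f_s\|_F=O\Big(\sup\|f\|+\sum_h\omega_h(f)\Big).\tag{10}$$

Suppose that $f$ is supported on an arc of length $\Lambda$. Bounding its increments by the total variation, the supremum or the Lipschitz constant gives
$$\omega_h(f)^2=O\Big(\min\big\{\sup\|f\|\operatorname{Var}f,\ \ \sup\|f\|^2\Lambda/h,\ \ \Lambda h\operatorname{Lip}(f)^2\big\}\Big).\tag{11}$$
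Using the second bound for $h\ge\Lambda$ and the third for $h<\Lambda$, we obtain
$$\|f\|_1=O\big(\sup\|f\|+\Lambda\operatorname{Lip}(f)\big).\tag{12}$$

## Appendix C: Proof of Lemma 4

The McMillan degree is subadditive under products and preserved by inversion. So $R$ and $\Pi$ each have degree at most $4n$.

Choose a Blaschke product $\Phi$, with $\Phi(0)=0$ and zeros $\lambda_1,\dots,\lambda_q$, $q\le8n+1$, such that $\Phi(\lambda)G(\lambda)$ and $\Phi(\lambda)G(1/\bar\lambda)^*$ are analytic in the disc for both choices of $G$. By the maximum principle, these functions have norm at most $1$.

Let $\rho(\lambda,c)=|\lambda-c|/|1-\bar c\lambda|$. Take the centers to be a maximal subset of $\{|\Phi|\le1/2\}$ that contains $0$ and is $1/5$-separated in $\rho$. Since $|1-\bar c_i\lambda|\le2d_i+|\lambda-c_i|$, the condition $\rho(\lambda,c_i)<1/5$ implies $\lambda\in D_i$. Thus $\Omega\supseteq\{|\Phi|\le1/2\}$, which proves the norm bounds.

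To count the centers, put $a_{il}=1-\rho(c_i,\lambda_l)^2$. For each $i$,
$$\sum_la_{il}\ge1-|\Phi(c_i)|^2\ge3/4,$$
so the terms with $a_{il}\ge1/(4q)$ sum to at least $1/2$. For fixed $l$, comparing hyperbolic areas shows that only $O(1/\tau)$ centers have $a_{il}\ge\tau$. The terms with $a_{il}\ge1/(4q)$ therefore sum over $i$ to $O(\log2q)$. Hence $N=O(q\log2q)$.

For $s\ge1$, Cauchy's theorem gives
$$G_s=\frac1{2\pi\mathrm j}\int_{\partial\Omega}G(\lambda)\lambda^{s-1}d\lambda .$$
This yields the first integral in (5), with $d\nu_+=G(\lambda)\,d\lambda/(2\pi\mathrm j(1-|\lambda|))$. Each circle $\partial D_i$ contributes $O(1)$ to its total variation. Applying the same argument to $G(1/\bar\lambda)^*$ and taking adjoints yields the second integral. ∎

## Appendix D: Proof of Lemma 5

Let $r_1>\dots>r_J$ be the scales that lie in $\bigcup_i[d_i/H^2,H^2d_i]$, and write $U_l=U_{r_l}$. Then $J\le\mathrm{poly}$, $U_1=1$ and $U_J=0$. Assume that $\|\eta\|_\infty\le1$, and define
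$$\eta^l=(U_l-U_{l+1})\eta,\qquad \chi^l_t=(1-|t|r_l/H)_+,\qquad u=\sum_{l<J}\chi^l\cdot\eta^l .$$
The $\eta^l$ are residues of norm at most poly, and they sum to $\eta$.

**Step 1.** Let $g=g_\lambda$ or $g=\bar g_\lambda$, with $\lambda\in\overline{D_i}$. We claim that
$$\|g(\chi^l\cdot\eta^l)-\chi^l\cdot g\eta^l\|_\infty=O(H^{-1/2})\|\eta^l\|_\infty .\tag{13}$$
If $r_l\le\sqrt H d_i$, this follows from (9), since $\sum_s|s||g_s|\le2/d_i$.

Suppose now that $r_l>\sqrt Hd_i$. The choice of scales gives $r_{l+1}\ge\sqrt Hd_i/2$. Let $z_0=\lambda/|\lambda|$, so that $|z_0-c_i|\le2d_i$. Both $U_l$ and $U_{l+1}$ then equal $1$ on the arc of radius $r_{l+1}$ around $z_0$.

Choose a smooth bump $\kappa$ supported on that arc, with $\kappa(z_0)=1$ and $\sum_s|s||\kappa_s|=O(1/r_{l+1})$. Then $\kappa\eta^l=0$. Since $1-\kappa=\sum_s\kappa_s(z_0^{-s}-z^{-s})$ and $\|(z-z_0)g\|_1\le3d_i$, we have
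$$\|g(1-\kappa)\|_1=O(d_i/r_{l+1})=O(H^{-1/2}).$$
This bounds $g\eta^l$. To bound $g(\chi^l\cdot\eta^l)$, we distinguish two cases.

- If $r_l>H^2d_i$, use $\sup_s|g_s|\sum_t\chi^l_t=O(d_iH/r_l)=O(1/H)$.
- Otherwise $r_{l+1}=r_l/2$, and (9) gives $\|\kappa(\chi^l\cdot\eta^l)\|_\infty=O(1/H)\|\eta^l\|_\infty$. Now write $g=g(1-\kappa)+g\kappa$.

This proves (13).

**Step 2.** Integrate (13) using (5), and sum over $l$. As $\Pi\eta^l=\eta^l$ and $\chi^l_0=1$, both $\|\Pi u-u\|_\infty$ and $\|(Ru)_0-(R\eta)_0\|$ are negligible. By (4), $\|(R\eta)_0\|\le\|u\|_\infty$ up to a negligible error.

Summation by parts gives $u=\sum_{l<J}(\chi^l-\chi^{l-1})\cdot U_l\eta$, where $\chi^0=0$. The weights are nonnegative and sum to at most $1$. Hence
$$\|u\|_\infty\le\max_l\ \max_{|t|\le H/r_l}\ \sum_{p\text{ live}}\|(\phi_{r_l,p}\eta)_t\| .$$

**Step 3.** By (12), $\|(e^{\mathrm j(\theta-p)}-1)\phi_{r,p}\|_1=O(r)$. Thus $t\mapsto\|(\phi_{r,p}\eta)_t\|$ is $O(r)$-Lipschitz. For each $l$, choose $O(H^2)$ integers in $[-H/r_l,H/r_l]$ such that every integer in this interval is within $1/(Hr_l)$ of a chosen one. Restricting to these times changes the maximum by $O(N/H)$, which is negligible. ∎

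## Appendix E: Proof of Lemma 6

**Construction and properties 1), 2).** If $p$ is live at scale $r/2$, the grid points of scale $r$ within $r/2$ of it are live, so $U_r(p)=1$. Therefore
$$U_r-U_{r/2}=\sum_{p\text{ not live at }r/2}U_r(p)\,\phi_{r/2,p},\qquad U_r(p)\in\{0,\tfrac12,1\}.$$
The nonzero terms are the leaves of scale $r/2$. There are $O(N)$ leaves per scale. The midpoint of a leaf of scale $r$ is at distance between $20r$ and $41r$ from the set of centers. Hence only $O(1)$ leaves are nonzero at any frequency.

A *run* of scale $r$ is the sum of $\phi_{r,p}$ over a maximal string of consecutive live points. The constant $1$ is the run of scale $\pi/2$, and there are no runs at sufficiently small scales.

Each run of scale $r$ is a sum of consecutive runs and leaves of scale $r/2$. Detach these summands one at a time from one end, starting anywhere if the run is the whole circle. Give the intermediate sums the scale $r/2$. This defines the tree.

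Every node is a sum of $O(N)$ consecutive functions $\phi_{r_v,p}$. The coefficients are $1$, except that those at the ends may be $1/2$. Each sloping end lies within $r_v$ of a point that is not live at scale $r_v$. This proves 1) and 2).

**Property 3).** Call a leaf of scale $r$ and midpoint $p$ *active* if some $i$ satisfies
$$d_i\ge r/H,\qquad |e^{\mathrm jp}-c_i|\le Hr.$$

Let $c_i'$ be a point of the circle nearest to $c_i$. Join two of the points $c_1,\dots,c_N,c_1',\dots,c_N'$ when their distance is at most $\delta$, and let $k(\delta)\le2N$ be the number of connected components. For a scale $r$, put $\delta_1=r/(2NH)$ and $\delta_2=2Hr$. Each $\delta_1$-component has diameter less than $r/H$.

Consider an active leaf of scale $r$, with $i$ as above, and a center $c_l$ within $41r$ of its midpoint. The points $c_l,c_i,c_i'$ lie in one $\delta_2$-component, while $c_i$ and $c_i'$ lie in different $\delta_1$-components. So the $\delta_1$-component of $c_l$ is not a whole $\delta_2$-component.

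There are at most $2(k(\delta_1)-k(\delta_2))$ such components, and each accounts for $O(1)$ leaves of scale $r$. The sum over $r$ telescopes to $O(N\log(NH))\lesssim n$.

Next, let $p$ be live at scale $r$. As long as there is a point live at half the current scale, within Euclidean distance $22$ times the current scale, move to it and halve the scale. This process stops at some $(r',p')$ after a total displacement $O(r)$. Then $\phi_{r'/2,p'}$ is a leaf.

A center $c_i$ within $20r'$ of $e^{\mathrm jp'}$ must have $d_i>r'$. Otherwise, the grid point of scale $r'/2$ nearest to $c_i'$ would allow another move. So this leaf is active.

**Property 4).** For a leaf of scale $r$ and midpoint $p$, the disc $|z-e^{\mathrm jp}|\le10r$ avoids $\Omega$ and its reflection in the circle. By Lemma 4, $\|R\|\le2$ on this disc. Taylor expansion gives the required polynomial.

For $\lambda\in\overline{D_i}$ and $|z|=1$, we have $|g_\lambda'(z)|\le6d_i/|z-c_i|^2$. The integral of this bound over the part of the circle with $|z-c_i|\ge\sqrt Hd_i$ is $O(H^{-1/2})$.

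Suppose that an inactive leaf of scale $r$ meets the remaining part. Then $19r<\sqrt Hd_i$, so $d_i\ge r/H$. Inactivity now forces
$$Hr<|e^{\mathrm jp}-c_i|\le\sqrt Hd_i+r,$$
whence $r\le2d_i/\sqrt H$. Such leaves have total length $O(Nd_i/\sqrt H)$. Since $|g_\lambda'|\le6/d_i$, they contribute $O(N/\sqrt H)$ to the variation of $g_\lambda$. Integrating in (5) completes the proof. ∎

## Appendix F: Proof of Lemma 7

**Part 1).** Fix $(r,t)\in\mathcal T$, and call a node *small* if $r_v<r/H^2$.

*Step 1: Removing small boundary nodes.* The function $\psi(\theta)=e^{\mathrm jt\theta}\phi_{r,p}(\theta)$ is $(H+1)/r$-Lipschitz. On the support of a small node $v$, it differs from a constant $\psi_0$ by $O(N/H)$. By (12),
$$\|(\psi-\psi_0)\varphi_v\|_1=O(N^2/H).$$
If $v\in\partial b$, then $(\varphi_vY)_0Q_b=0$. Hence $(\phi_{r,p}\varphi_vY)_tQ_b=(\psi\varphi_vY)_0Q_b$ is negligible.

Let $\tilde P_b$ be (7) with the small nodes omitted, and put $f_{b,p}=\phi_{r,p}\tilde P_b$. Up to a negligible error,
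$$\ell_b\le\sum_{p\text{ live}}\|(f_{b,p}Y)_t\|_F .\tag{14}$$

*Step 2: A square-sum estimate.* The function $\tilde P_b$ is the sum of those leaves whose lowest non-small ancestor lies in $b$, where a node counts as its own ancestor. These sets of leaves are disjoint for different $b\in\mathcal C$. By Lemma 6(1), only $O(1)$ of the functions $f_{b,p}$ are nonzero at any frequency.

Each $f_{b,p}$ takes values in $[0,1]$ and is supported on an arc of length $2r$. Its variation is $O(\log n)$ and its Lipschitz constant is $O(H^2\log n/r)$.

Let $f=\sum_{b,p}Z_{b,p}f_{b,p}$, where the $Z_{b,p}$ are $n\times m$ matrices with $\sum\|Z_{b,p}\|_F^2=1$. Bounded overlap gives $\sup\|f\|_F=O(1)$ and, by (11),
$$\omega_h(f)^2=O\big(\max_{b,p}\omega_h(f_{b,p})^2\big)\lesssim\min\{1,\ r/h,\ H^4h/r\}.$$
Only $O(\log H)$ scales lie between $r/H^4$ and $r$, and the other terms decay geometrically. Thus (10) gives $|\operatorname{tr}(fY)_t|\le\sum_s\|f_s\|_F\lesssim1$. Maximizing over the $Z_{b,p}$ yields
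$$\sum_{b\in\mathcal C}\ \sum_{p\text{ live}}\|(f_{b,p}Y)_t\|_F^2\lesssim1.\tag{15}$$

*Step 3: Counting the terms in (14).* For live $p$, let $J_p$ be an arc of radius $O(r)$ around $p$ that contains the supports of $\phi_{r,p}$ and of an active leaf. Lemma 6(3) provides such an arc.

If $J_p$ meets a ramp of some $v\in\partial b$, then Lemma 6(2) gives $r_v=O(r)$, because $p$ is live. So each ramp meets $O(1)$ of these arcs. This accounts for $O(\log n)$ points $p$.

For any other $p$, each $\varphi_v$ with $v\in\partial b$ is identically $0$ or $1$ on $J_p$. The small ones vanish there, as their supports are shorter than $J_p$. If $f_{b,p}\ne0$, it follows that $P_b=\tilde P_b=1$ on $J_p$. Since all leaves sum to $1$, the active leaf in $J_p$ belongs to $b$.

Each leaf is contained in $O(1)$ arcs $J_p$. Hence (14) has $O(w+\log n)$ nonzero terms. The Cauchy–Schwarz inequality and (15) prove Part 1).

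**Part 2).** Outside the support of the single active leaf of $b$, the set $\{P_b>0\}$ consists of $O(\log n)$ arcs covered by inactive leaves. By Lemma 6(4), $R$ is constant on each of these arcs up to a negligible error. On the active leaf, it is equally close to a polynomial of degree $O(\log H)$.

Let $E$ be the orthogonal projection onto the span of the columns of these constants and polynomial coefficients. Then $\operatorname{rank}E\lesssim m$, and $f=(I-E)RP_b$ is uniformly negligible. It remains to show that $\|f\|_1$ is negligible.

By (5) and (7), $\operatorname{Var}f\le\mathrm{poly}$. Thus $\sup_h\omega_h(f)$ is negligible by (11).

For $\lambda\in\overline{D_i}$, we have $\|g_\lambda\|_{L_2}^2=O(d_i)$ and $\|g'_\lambda\|_{L_2}^2=O(1/d_i)$. Combine these with (5), with (11) for the $\varphi_v$, and with the product rule for increments. This gives
$$\omega_h(f)\le\mathrm{poly}\cdot\sum_d\min\{h/d,\ d/h\}^{1/2},$$
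where $d$ ranges over $d_1,\dots,d_N$ and the $r_v$ with $v\in\partial b$. Hence $\sum_h\omega_h(f)^{1/2}\le\mathrm{poly}$, and
$$\sum_h\omega_h(f)\le\sup_h\omega_h(f)^{1/2}\sum_h\omega_h(f)^{1/2}$$
is negligible. By (10), so is $X_b-EX_b=(fY)_0Q_b$. ∎
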